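\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\vf}{\boldsymbol{f}}
\newcommand{\vG}{\boldsymbol{G}}
\newcommand{\vH}{\boldsymbol{H}}
\newcommand{\vU}{\boldsymbol{u}}
\newcommand{\vV}{\boldsymbol{v}}
\newcommand{\vX}{\boldsymbol{x}}
\newcommand{\vY}{\boldsymbol{y}}
\newcommand{\vZ}{\boldsymbol{z}}
\newcommand{\vA}{\boldsymbol{a}}
\newcommand{\vB}{\boldsymbol{b}}
\newcommand{\id}{\mathrm{id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
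\numberwithin{equation}{section}

\title{A Short Proof of the Specialization Theorem\\ for Nonproperness Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonproperness set of a parametric polynomial system consists of the
parameter values near which solutions escape to infinity. Tang, Xia and Zhao
proved that its ideal commutes, up to radical, with any surjective substitution
of the parameters that preserves degrees on the ideal of the system. We prove
this theorem directly from the definitions, and we show that the radical is
unnecessary. The reason is that, for a nonzero system, the hypotheses force the
substitution to be invertible. It follows that the theorem does not apply when
parameters are replaced by generic numbers, as they are in the algorithm of
Tang, Xia and Zhao. We prove the conclusion in that case too, by a separate
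dimension count.
\end{abstract}

\noindent{\bf Keywords:} Nonproperness; Specialization; Parametric polynomial
system; Likelihood equation

\section{Introduction}\label{sec:intro}

{\bf Background} Consider a polynomial system $\vf(\vU,\vX)=0$ with parameters
$\vU$ and unknowns $\vX$, such as the likelihood equations of a statistical
model with data $\vU$. As $\vU$ moves, the number of real solutions can change
because a solution escapes to infinity. The parameters at which such an escape
occurs form the nonproperness set $\mV(\vf)_\infty$. This set was studied for
polynomial maps by \citet{Jelonek1993}, and it is part of the discriminant
variety of \citet{LR2007}. Building on the interpolation method of
\citet{RT2017}, \citet{TXZ2026} compute it for likelihood equations by changing
coordinates and then fixing all parameters but one. For this, one has to know
how $\mV(\vf)_\infty$ behaves under a substitution of the parameters. The next
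example shows that some hypothesis is needed.

\begin{example}\label{ex:intro}
Let $\vf=\{x_1,\;x_1+u_1u_2x_2-1\}$. The system has the single solution
$\vX=(0,1/(u_1u_2))$ if $u_1u_2\ne0$, and no solution otherwise. So,
$\mV(\vf)_\infty$ is the zero set of $w=u_1u_2$. If we substitute $u_2=b\ne0$,
the new system has nonproperness set $\{0\}$, which is the zero set of
$w(u_1,b)$. If we substitute $u_2=0$, the new system is inconsistent. Its
nonproperness set is empty, although $w(u_1,0)$ vanishes identically.
\end{example}

\noindent{\bf Challenge} The main theorem of \citet[Theorem 2.3]{TXZ2026},
restated below as Theorem~\ref{thm:main}, gives two hypotheses under which a
substitution respects the nonproperness set. The only earlier proof we know is
the original one, which runs through four lemmas
\citep[Lemmas 2.6--2.9]{TXZ2026}. It shows that the substitution commutes with
the homogenization of ideals, transfers points at infinity in both directions
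using the projective description in \citep[Lemma 2]{LR2007}, and ends with the
Nullstellensatz.

\medskip
\noindent{\bf Problem Statement} We look for a proof of
Theorem~\ref{thm:main}, with unchanged hypotheses, that needs none of these
tools.

\medskip
\noindent{\bf Contribution} This note contains two results.
\begin{itemize}
\item[(a)] We prove Theorem~\ref{thm:main} from the definitions, with no
auxiliary lemma and no cited result. The proof also removes the radical from
the conclusion. The case of a linear change of coordinates
(Corollary~\ref{coro:linear}), which takes four more lemmas in
\citep{TXZ2026}, is then immediate.
\item[(b)] The proof reveals that fixing a parameter always violates the first
hypothesis of the theorem, unless the system is zero. This leaves a gap in the
derivation of the sampling statement \citep[Corollary 2.5]{TXZ2026}; see
Remark~\ref{rmk:gap}. We prove that statement independently, for all rational
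points of a nonempty Zariski open set and without Hilbert's Irreducibility
Theorem; see Theorem~\ref{thm:sample}.
\end{itemize}

The two proofs of Theorem~\ref{thm:main} differ in how they use the degree
hypothesis. \citet{TXZ2026} use it to compare homogenizations. We apply it to
the multiples of one polynomial and find that the substitution has no kernel.
Part (b) is not needed for part (a), and its ingredients are known. The
description of a nonproperness set by points at infinity (Lemma~\ref{lem:inf})
is due to Jelonek (see \citealp[Proposition 2.1]{JL2019}) and, in the present
setting, to \citet[Lemma 2]{LR2007}. That closure commutes with passing to a
general fiber (Lemma~\ref{lem:fiber}) is a standard principle; compare
\citet[\S9.5]{EGA}. We include proofs of both lemmas.

\medskip
\noindent{\bf Structure of the Paper} Section~\ref{sec:thm} contains the
statements and their proofs. Section~\ref{sec:discussion} explains what they
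mean for the algorithm of \citet{TXZ2026}.

\section{Theorem}\label{sec:thm}

We fix the notation and state all results in Section~\ref{sec:statements}. The
main theorem is proved in Section~\ref{sec:pf-main}, its corollary in
Section~\ref{sec:pf-linear}, and the sampling theorem in
Section~\ref{sec:pf-sample}.

\subsection{Substitutions and Nonproperness Sets}\label{sec:statements}

We use parameters $\vU=(u_1,\ldots,u_n)$ and $\vY=(y_1,\ldots,y_t)$, and
variables $\vX=(x_1,\ldots,x_m)$ with $m\ge1$. The complex zero set of
$\vf\subseteq\Q[\vU,\vX]$ is $\mV(\vf)\subseteq\C^n\times\C^m$, and $\pi$ always
denotes the projection that forgets $\vX$. For a subset $S$ of a parameter
space, $\mI(S)$ is the set of polynomials in those parameters, with rational
coefficients, that vanish on $S$. It is a radical ideal. The total degree of
$g$ in $\vX$ is written $\deg(g,\vX)$. The zero polynomial may be given any of
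the usual degrees $-\infty$, $-1$ or $0$.

\begin{definition}[{\bf Nonproperness Set}; \citealp{LR2007}]\label{def:np}
For an affine variety $X\subseteq\C^n\times\C^m$, the \emph{nonproperness set}
$X_\infty$ consists of the points of $\C^n$ that have no compact neighborhood
$U$ for which $\pi^{-1}(U)\cap X$ is compact.
\end{definition}

Here the topology is the Euclidean one. The usual extra requirement that the
point lie in the closure of $\pi(X)$ is automatic, since any other point has a
compact neighborhood $U$ with $\pi^{-1}(U)\cap X=\emptyset$.

\begin{theorem}[{\citealp[Theorem 2.3]{TXZ2026}}]\label{thm:main}
Let $\vf\subseteq\Q[\vU,\vX]$ and $\vG=(G_1,\ldots,G_n)\in\Q[\vY]^n$. Define
$\varphi:\Q[\vU,\vX]\to\Q[\vY,\vX]$ by $\varphi(g)=g(\vG(\vY),\vX)$. Assume that
\begin{enumerate}
\item[$(1)$] $\deg(\varphi(g),\vX)=\deg(g,\vX)$ for every
$g\in\langle\vf\rangle$, and
\item[$(2)$] $\varphi$ is surjective.
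\end{enumerate}
Then
\begin{enumerate}
\item[{\rm(i)}] $\varphi(\mI(\mV(\vf)_\infty))$ is an ideal of $\Q[\vY]$, and
\item[{\rm(ii)}]
$\sqrt{\varphi(\mI(\mV(\vf)_\infty))}=\mI(\mV(\varphi(\vf))_\infty)$.
\end{enumerate}
\end{theorem}

Under the same hypotheses, we will prove the stronger identity
\begin{equation}\label{eq:strong}
\varphi(\mI(\mV(\vf)_\infty))\;=\;\mI(\mV(\varphi(\vf))_\infty).
\end{equation}
It implies (i) and (ii), because its right-hand side is a radical ideal.

The algorithm of \citet{TXZ2026} makes two kinds of substitutions. The first is
linear. For $\vA\in\Q^{n-1}$ and new parameters $\vV=(v_1,\ldots,v_n)$, put
\[
\tau_{\vA}(g)\;=\;g(v_1,\,v_2+a_1v_1,\,\ldots,\,v_n+a_{n-1}v_1,\,\vX).
\]

\begin{corollary}[{\citealp[Corollary 2.4]{TXZ2026}}]\label{coro:linear}
If $\mI(\mV(\vf)_\infty)=\langle w\rangle$, then
$\mI(\mV(\tau_{\vA}(\vf))_\infty)=\langle\tau_{\vA}(w)\rangle$ for every
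$\vA\in\Q^{n-1}$.
\end{corollary}

The second kind fixes some parameters. Split $\vU=(\vY,\vZ)$ into its first $t$
and last $r=n-t$ coordinates. For $\vB\in\Q^r$, put
$\sigma_{\vB}(g)=g(\vY,\vB,\vX)$.

\begin{theorem}\label{thm:sample}
For every $\vf\subseteq\Q[\vU,\vX]$, there is an affine variety
$V\subsetneq\C^r$ such that the following hold for all
$\vB\in\Q^r\setminus V$.
\begin{enumerate}
\item[{\rm(i)}] $\mV(\sigma_{\vB}(\vf))_\infty
=\{\vY\in\C^t\mid(\vY,\vB)\in\mV(\vf)_\infty\}$.
\item[{\rm(ii)}] $\sqrt{\sigma_{\vB}(\mI(\mV(\vf)_\infty))}
=\mI(\mV(\sigma_{\vB}(\vf))_\infty)$.
\item[{\rm(iii)}] If $t=1$ and $\mI(\mV(\vf)_\infty)=\langle w\rangle$, then
$\mI(\mV(\sigma_{\vB}(\vf))_\infty)=\langle\sigma_{\vB}(w)\rangle$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rmk:gap}
\citet[Corollary 2.5]{TXZ2026} state (iii) for $\vB\in\Theta\setminus V$, where
$\Theta$ is some Zariski dense subset of $\Q^{n-1}$. They derive it by applying
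Theorem~\ref{thm:main} to $\sigma_{\vB}$. However, if $r\ge1$ and
$0\ne g\in\langle\vf\rangle$, then $\sigma_{\vB}$ sends
$(u_n-b_r)x_1g\in\langle\vf\rangle$ to zero, so hypothesis (1) fails for every
$\vB$. Imposing (1) only on the elements of $\vf$ would make
Theorem~\ref{thm:main} false: in Example~\ref{ex:intro}, both polynomials keep
their degree in $\vX$ at $u_2=0$. This is why Theorem~\ref{thm:sample} gets its
own proof.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf-main}

\begin{proof}
We prove \eqref{eq:strong}. Write $X=\mV(\vf)$ and $Y=\mV(\varphi(\vf))$. If
$\langle\vf\rangle=0$, then $X_\infty=\C^n$ and $Y_\infty=\C^t$, and both sides
of \eqref{eq:strong} are zero. Otherwise, fix a nonzero
$g\in\langle\vf\rangle$.

First, $\varphi$ is injective. Indeed, for any nonzero $h\in\Q[\vU,\vX]$, the
polynomial $x_1gh\in\langle\vf\rangle$ has positive degree in $\vX$. By (1), so
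does $\varphi(x_1g)\varphi(h)$, and hence $\varphi(h)\ne0$.

Second, the map $\vG:\C^t\to\C^n$ has a polynomial inverse. By (2), there are
$H_1,\ldots,H_t$ with $\varphi(H_j)=y_j$. Setting $\vX=0$ in these identities,
we may take $H_j\in\Q[\vU]$. Thus $\vH=(H_1,\ldots,H_t)$ satisfies
$\vH\circ\vG=\id$. Then
\[
\varphi(G_i\circ\vH)\;=\;G_i\circ\vH\circ\vG\;=\;G_i\;=\;\varphi(u_i)
\qquad(1\le i\le n),
\]
and injectivity gives $\vG\circ\vH=\id$.

So, $\vG$ and $\vG\times\id$ are homeomorphisms. By the definition of
$\varphi$, we have $Y=(\vG\times\id)^{-1}(X)$. Hence, for every
$U\subseteq\C^t$, the sets $\pi^{-1}(U)\cap Y$ and $\pi^{-1}(\vG(U))\cap X$ are
homeomorphic, and Definition~\ref{def:np} gives $X_\infty=\vG(Y_\infty)$.
Therefore, $p\in\Q[\vU]$ vanishes on $X_\infty$ if and only if
$\varphi(p)=p\circ\vG$ vanishes on $Y_\infty$. Every $q\in\Q[\vY]$ has the form
$\varphi(p)$, with $p=q\circ\vH$, so \eqref{eq:strong} follows.
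\end{proof}

\subsection{Proof of Corollary \ref{coro:linear}}\label{sec:pf-linear}

\begin{proof}
The map $\tau_{\vA}$ applies an isomorphism $\Q[\vU]\to\Q[\vV]$ to the
coefficient of each monomial in $\vX$. So, it satisfies (1) and (2), and it maps
$\langle w\rangle$ onto $\langle\tau_{\vA}(w)\rangle$. Now use
\eqref{eq:strong}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sample}}\label{sec:pf-sample}

Lemma~\ref{lem:inf} expresses the nonproperness set through a projective
closure, and Lemma~\ref{lem:fiber} shows that this closure commutes with a
generic specialization. Besides the Nullstellensatz, we use three textbook facts
on complex varieties; see \citet[Chapter I]{Mumford1999}, \S8, \S9 and \S10,
respectively.
\begin{enumerate}
\item[(F1)] Let $Z\to\C^r$ be a morphism with $Z$ irreducible. Every irreducible
component of a nonempty fiber has dimension at least $\dim Z-r$. Over some
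nonempty Zariski open subset of $\C^r$, every fiber is empty or has dimension
$\dim Z-r$.
\item[(F2)] The projection $\pi:\C^n\times\bP^m\to\C^n$ maps Zariski closed sets
to Zariski closed sets.
\item[(F3)] A nonempty Zariski open subset of an irreducible variety is dense in
it for the Euclidean topology.
\end{enumerate}

For an affine variety $X\subseteq\C^n\times\C^m$, let $\overline X$ be its
Zariski closure in $\C^n\times\bP^m$. By (F3), applied to each component,
$\overline X$ is also the Euclidean closure of $X$. The set
$\overline X\setminus X$ consists of the points $(\vU,\xi)\in\overline X$ with
$\xi\notin\C^m$, so it is Zariski closed. For any set $S$ in a space with
coordinates $\vZ$, we write $S_{\vB}$ for its slice at $\vZ=\vB$, with these
coordinates dropped.

\begin{lemma}\label{lem:inf}
Let $X=\mV(\vf)$ with $\vf\subseteq\Q[\vU,\vX]$. Then
$X_\infty=\pi(\overline X\setminus X)$, and $X_\infty$ is the zero set of
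$\mI(X_\infty)$.
\end{lemma}

\begin{proof}
Since $X$ is closed, $\vU\in X_\infty$ if and only if there are points
$(\vU^{(k)},\vX^{(k)})\in X$ with $\vU^{(k)}\to\vU$ and
$\|\vX^{(k)}\|\to\infty$. Since $\bP^m$ is compact, this happens if and only if
$\overline X$ contains a point $(\vU,\xi)$ with $\xi\notin\C^m$. This proves the
formula. By (F2), $X_\infty$ is Zariski closed.

It remains to find equations over $\Q$. A field automorphism of $\C$, acting on
coordinates, preserves $X$ and the Zariski topology. So, it preserves
$\pi(\overline X\setminus X)$ and the vanishing ideal of this set in $\C[\vU]$.
By uniqueness, it fixes each element of the reduced Gr\"obner basis of that
ideal. The coefficients of the basis are thus fixed by all automorphisms of
$\C$, and hence are rational.
\end{proof}

\begin{lemma}\label{lem:fiber}
For any affine variety $X\subseteq\C^n\times\C^m$, there is an affine variety
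$V\subsetneq\C^r$ such that $\overline{X_{\vB}}=(\overline X)_{\vB}$ for all
$\vB\in\C^r\setminus V$.
\end{lemma}

\begin{proof}
Both sides commute with finite unions, so we may assume that $X$ is irreducible,
say of dimension $d$. The components of $D=\overline X\setminus X$ then have
dimension less than $d$. Applying (F1) to the projection of each of them to the
$\vZ$-space, we get $V\subsetneq\C^r$ such that, for $\vB\notin V$, the slice
$D_{\vB}$ is empty or has dimension less than $d-r$. On the other hand, by (F1),
every component $C$ of $(\overline X)_{\vB}$ has dimension at least $d-r$. So,
$C\setminus D_{\vB}$ is a nonempty Zariski open subset of $C$. It lies in
$X_{\vB}$, and hence $C\subseteq\overline{X_{\vB}}$. This shows
$(\overline X)_{\vB}\subseteq\overline{X_{\vB}}$. The reverse inclusion holds
because $(\overline X)_{\vB}$ is closed and contains $X_{\vB}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
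Let $X=\mV(\vf)$, take $V$ from Lemma~\ref{lem:fiber}, and let
$\vB\in\Q^r\setminus V$. Note that $X_{\vB}=\mV(\sigma_{\vB}(\vf))$.

(i) By Lemmas~\ref{lem:inf} and~\ref{lem:fiber},
\[
(X_{\vB})_\infty\;=\;\pi\big(\overline{X_{\vB}}\setminus X_{\vB}\big)
\;=\;\pi\big((\overline X\setminus X)_{\vB}\big)\;=\;(X_\infty)_{\vB}.
\]

(ii) Since $\sigma_{\vB}$ maps $\Q[\vU]$ onto $\Q[\vY]$, the set
$\sigma_{\vB}(\mI(X_\infty))$ is an ideal. By Lemma~\ref{lem:inf}, its zero set
is $(X_\infty)_{\vB}$, which equals $(X_{\vB})_\infty$ by (i). The
Nullstellensatz, for ideals over $\Q$ and their complex zeros, gives (ii).

(iii) By (ii), it suffices to enlarge $V$ so that
$\langle\sigma_{\vB}(w)\rangle$ is radical. There is nothing to do if $w=0$.
Otherwise, $w$ generates a radical ideal, so it is square-free in $\Q[\vU]$. By
Gauss's lemma, it is square-free in $\Q(\vZ)[u_1]$, and hence coprime there to
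its derivative. Clearing denominators in a B\'ezout identity gives
\[
A\,w+B\,\frac{\partial w}{\partial u_1}\;=\;e,
\qquad A,B\in\Q[\vU],\quad 0\ne e\in\Q[\vZ].
\]
Add the zero set of $e$ to $V$. Then $\sigma_{\vB}(w)$ is coprime to its
derivative, so it is square-free and generates a radical ideal.
\end{proof}

\section{Discussion}\label{sec:discussion}

The two substitutions in the algorithm of \citet{TXZ2026} respect nonproperness
for different reasons. A change of coordinates is a homeomorphism, and for a
nonzero system every substitution allowed by Theorem~\ref{thm:main} is of this
kind. A generic specialization works because a general slice of $\overline X$
has no component at infinity. Both corollaries on which the algorithm relies
therefore hold as stated, and in the sampling corollary one may take
$\Theta=\Q^{n-1}$. The algorithm also needs irreducible factors to stay
irreducible after sampling. We have not addressed that step, for which
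\citet{TXZ2026} use Hilbert's Irreducibility Theorem.

\end{document}
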